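\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem*{theorem*}{Theorem}
\newtheorem{Corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem*{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\coker}{coker}
\DeclareMathOperator{\Inj}{Inj}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\Pic}{Pic}
\DeclareMathOperator{\Haar}{Haar}

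\title{Markov chains and the Cohen--Lenstra law for line bundles on curves with many points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be a smooth projective curve over a complete Noetherian local ring with finite residue field $k$, and let $\LL$ be a Haar random line bundle of given Euler characteristic. We prove that, as $\#X(k)\to\infty$, the module $H^1(X,\LL)$ is distributed like the cokernel of a large Haar random matrix, and that twisting $\LL$ by points produces Lvov's reversible Markov chain. This holds for each individual curve, with no genericity assumption. Over $\Z_p$, in degree $g-1$, it gives the Cohen--Lenstra distribution. Over a fixed finite field it gives a counting form of the Brill--Noether and Gieseker--Petri theorems, for linear series of fixed dimension and of degree within a small multiple of $\#X(k)$ of the genus.
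\end{abstract}

\section{Introduction}

Throughout, $(R,\mm)$ is a complete Noetherian local ring whose residue field $k$ has $q<\infty$ elements. We write $\Haar_{n,m}$ for the top-left $n\times m$ corner of an infinite matrix with independent Haar random entries in $R$.

\paragraph{Random matrices over finite fields}
For $a,b\geq0$, put
\[
\pi(a,b)=q^{-ab}\,\frac{\eta_\infty}{\eta_a\eta_b},
\qquad\text{where}\quad \eta_j=\prod_{i=1}^{j}(1-q^{-i}).
\]
It is classical that, for $u=a-b$, a uniform $n\times(n+u)$ matrix over $k$ has an $a$-dimensional kernel with probability tending to $\pi(a,b)$ as $n\to\infty$. These limits sum to $1$ for each $u$.

\paragraph{Random matrices over pro-finite rings}
For $R=\Z_p$, the cokernel of $\Haar_{n,n}$ tends to the Cohen--Lenstra distribution \cite{FW}. Lvov described how the cokernels of successive corners are related.

\begin{theorem*}\cite{L2}
For each $u\in\Z$, the process $n\mapsto\coker\Haar_{n,n+u}$ is a positive recurrent, reversible Markov chain.
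\end{theorem*}

Its transition operator is denoted $\Delta_u$, and its stationary measure $\mu_u$. The proof works with matrices up to invertible row and column operations and up to the addition of an identity block.

\paragraph{Line bundles on a curve}
The cohomology of a line bundle on a curve over $R$ is computed by a matrix that is well defined up to exactly these operations. Twisting the bundle by a point adds a row or a column. So one can ask whether Lvov's chain governs the Jacobian of a single curve. There are no independent matrix entries here: all the randomness lies in one point of the Jacobian, and twisting is a translation of a compact abelian group.

By a \emph{curve} $X$ over $R$ we mean a smooth projective $R$-scheme whose fibres are geometrically connected of dimension one. We write $g$ for its genus, and set
\[
N=\#X(k),\qquad \Lambda=\log_qN,\qquad \eps=q^{-c\Lambda^2},\qquad c=10^{-7}.
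\]
We always assume $N\geq1$. Line bundles of degree $g-1+u$ have Euler characteristic $u$, and we say that they have \emph{index} $u$. They are the $R$-points of $J_u=\Pic^{g-1+u}_{X/R}$. This set is a torsor under the pro-finite group $\Pic^0_{X/R}(R)$, so it carries a Haar probability measure. Unless stated otherwise, all constants implied by $O$ and $\ll$ are absolute. For fixed $q$, the quantity $\eps$ decays faster than every power of $N$.

\paragraph{Main results of this paper}

\begin{theorem}\label{thm:main}
Let $X$ be a curve over $R$. Let $u\in\Z$ and $m\geq0$ satisfy $|u|+3m+1\leq c\Lambda$. Let $P_1,\dots,P_m,Q_1,\dots,Q_m\in X(R)$, with no $P_i$ congruent to a $Q_j$ modulo $\mm$. Let $\LL$ be a Haar random line bundle of index $u$, and put
\[
\LL_{i,j}=\LL(Q_1+\dots+Q_j-P_1-\dots-P_i).
\]
Then, for all large $n$, the two arrays of isomorphism classes of $R$-modules
\[
\Big(H^1(X,\LL_{i,j})\Big)_{0\leq i,j\leq m}
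\qquad\text{and}\qquad
\Big(\coker\Haar_{n+i,\,n+u+j}\Big)_{0\leq i,j\leq m}
\]
are at total variation distance $O(\eps)$.
\end{theorem}

Repetitions are allowed among the $P_i$ and among the $Q_j$. A set of arrays counts as measurable if it is defined by Borel conditions on presentation matrices. The error term depends on $X$ and $R$ only through $N$ and $q$.

\begin{Corollary}\label{cor:CL}
Let $X$ run through any sequence of curves over $\Z_p$ with $\#X(\F_p)\to\infty$, and let $\LL$ be a Haar random line bundle of degree $g-1$. For every finite abelian $p$-group $G$,
\[
\Prob\big(H^1(X,\LL)\cong G\big)\longrightarrow\frac{1}{\#\mathrm{Aut}(G)}\prod_{i\geq1}(1-p^{-i}).
\]
\end{Corollary}

\begin{Corollary}\label{cor:chain}
Fix $R$ and $u$. Let $X$ run through any sequence of curves over $R$ with $N\to\infty$, each with two points $P,Q\in X(R)$ that are distinct modulo $\mm$. For $\LL$ Haar random of index $u$, the finite-dimensional distributions of
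\[
j\longmapsto H^1\big(X,\LL(jQ-jP)\big),\qquad j\in\Z,
\]
converge in total variation to those of the stationary Markov chain $\Delta_u$.
\end{Corollary}

For example, the modular curves $X_1(\ell)$ over $\Z_p$, with $\ell\neq p$ a large prime, have $N\geq(\ell-1)/2$ because of their rational cusps. The curves $X_0(\ell)$ over the Witt ring of $\F_{p^2}$ have $N\gg g$ because of their supersingular points \cite{TVZ}.

Over $k$ itself we can go much further from degree $g-1$. Let $\omega$ be the canonical bundle and $h$ the number of $k$-points of the Jacobian. Recall that the \emph{Petri map} of a line bundle $L$ is the multiplication
\[
H^0(L)\otimes H^0(\omega\otimes L^{-1})\longrightarrow H^0(\omega).
\]

\begin{theorem}\label{thm:BN}
Let $X$ be a curve over $k$, and let $a,b\geq0$ satisfy
\[
(b+1)\,q^{1000(a+1)}\leq N .
\]
The number of line bundles $L$ on $X$ with $h^0(L)=a$ and $h^1(L)=b$ is
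\[
h\,\pi(a,b)\,\big(1+O(\eps)\big).
\]
The same formula counts those among them whose Petri map is injective.
\end{theorem}

\begin{remark}
For $a\geq1$, the bundles in Theorem~\ref{thm:BN} are linear series of dimension $a-1$. The exponent $ab$ is the expected codimension of their Brill--Noether locus, and the locus is smooth of that codimension where the Petri map is injective \cite[Ch.~IV]{ACGH}. For fixed $q$ and $a$, the permitted range of $b$ is linear in $N$. It is therefore linear in $g$ when $N\gg g$. A linear range is the most one can expect; see \S\ref{sec:comments}.
\end{remark}

\begin{remark}
The case $a=b=0$ says that, for fixed $q$ and $N\to\infty$, the proportion of the points of $\Pic^{g-1}(X)$ that lie on the theta divisor tends to $1-\eta_\infty$. For $q=2$ this is $0.7112\ldots$, whereas the naive guess for a divisor is $1/2$.
\end{remark}

\subsection{Approach}

The zeta function of $X$ controls one section of a random line bundle at a time. It does not count pairs of sections in degree near $g$. We get around this in three steps.

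\begin{itemize}
\item A random bundle $L$ can be written as $M(-P_1-P_2-\cdots)$, where $M$ is a random bundle of larger degree and the $P_j$ are random rational points, independent of $M$. Then $H^0(L)$ is cut out of $H^0(M)$ by independent linear conditions.
\item Each of these conditions has codimension at most one. Hence the chance that it kills a subspace $U$ is determined by the numbers of rational zeros of the individual sections in $U$. In this way the first moment determines the higher moments.
\item A relation $\sum s_i\otimes t_i$ in the kernel of the Petri map persists when common zeros of the $t_i$ are transferred to the $s_i$. A rare relation would thus produce too many relations in higher degree. So the Petri map is usually injective, and this is the smoothness needed to pass from $k$ to $R$.
\end{itemize}

\subsection{Outline}

The first moment is computed in \S\ref{sec:first}. In \S\ref{sec:field} we state the main proposition over $k$, which contains Theorem~\ref{thm:BN}, and reduce it to a lemma. The two halves of that lemma are proved in \S\ref{sec:moments} and \S\ref{sec:petri}. In \S\ref{sec:lift} we show that a matrix computing the cohomology of $\LL$ is close to Haar random over $R$. Theorem~\ref{thm:main} and its corollaries are deduced in \S\ref{sec:chain}. The limits of the results are discussed in \S\ref{sec:comments}.

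\subsection{Previous work}

The chain $\Delta_u$ was introduced in \cite{L1,L2}. Universality is known for matrices with independent entries, both for the limit law \cite{Wo} and for the chain \cite{L3}. Markov chains obtained by changing one local condition at a time also govern Selmer ranks in twist families \cite{KMR}.

The theorems of Griffiths--Harris \cite{GH} and Gieseker \cite{Gi} concern a general curve over an algebraically closed field. For arbitrary curves over finite fields, Ballet, Ritzenthaler and Rolland \cite{BRR} bound the proportion of effective classes from above. Khuri-Makdisi \cite{KM} gives upper bounds for the number of points on Brill--Noether loci, with a factor $16^g$, and points out that his method does not appear to give lower bounds. Shende and Tsimerman \cite{ST} determine the limiting distribution of $h^0$ on hyperelliptic curves, where it is different from $\pi(a,b)$. We are not aware of an earlier asymptotic formula for these loci, at fixed $q$, on individual curves of unbounded gonality.

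Several of our tools have precedents. The estimates of \S\ref{sec:first} are uniform versions of the asymptotics of Tsfasman and Vl\u{a}du\c{t} \cite{TV}, and averaging the zeros of sections over a Jacobian goes back to Vl\u{a}du\c{t} \cite{Vl}. The plan of combining a first moment with invariance under a torus is that of Einsiedler, Lindenstrauss, Michel and Venkatesh \cite{ELMV}. They work in fixed rank and use measure rigidity, which we do not need. The inversion of moments in \S\ref{sec:moments} is standard (see \cite{FK}), and the splitting of a product into terms of low and high order is familiar from pseudorandomness \cite{GMRTV}.

\section{The first moment}\label{sec:first}

In \S\S\ref{sec:first}--\ref{sec:petri}, $X$ is a curve over $k$ of genus $g\geq1$. A \emph{random bundle of index $v$} is a uniform element of $J_v(k)$. Its twist by a fixed divisor is again a random bundle, and so is its Serre dual.

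\begin{lemma}\label{lem:first}
If $L$ is a random bundle of index $v\geq-g/16$, then
\[
\Ex\big[q^{h^0(L)}-1\big]=q^v\big(1+O(2^{-g/200})\big).
\]
\end{lemma}

\begin{proof}
Put $n=g-1+v\geq0$. The left side is $(q-1)A_n/h$, where $A_n$ is the number of effective divisors of degree $n$. By Weil's theorem,
\[
\sum_{n\geq0}A_nt^n=\frac{F(t)}{(1-t)(1-qt)},\qquad F(t)=\prod_{i=1}^{2g}(1-\alpha_it),\qquad|\alpha_i|=\sqrt q,
\]
and $F(1/q)=hq^{-g}$. Move the contour in Cauchy's formula for $A_n$ to $|t|=\rho=q^{-7/8}$. The pole at $1/q$ contributes $hq^v/(q-1)$. The ratio of the remaining integral to this term is
\begin{equation}\label{eqn:ratio}
\ll q^{-(n+1)/8}\max_{|t|=\rho}\frac{|F(t)|}{F(1/q)}.
\end{equation}

We have $\log F(t)=\sum_{r\geq1}c_rt^r/r$, with $c_r=\#X(\F_{q^r})-q^r-1$. The negative part of $c_r$ is at most $\min(2q^r,2gq^{r/2})\leq2\sqrt g\,q^{3r/4}$. So, for $|t|=\rho$,
\[
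\log|F(t)|\leq\sum_r\frac{|c_r|\rho^r}{r}\leq\log F(\rho)+4\sqrt g\sum_r\frac{2^{-r/8}}{r}\leq\log F(\rho)+10\sqrt g .
\]
For real $t\in[1/q,\rho]$, put $x=t\sqrt q\leq2^{-3/8}<7/9$. Then
\[
\frac{d\log F}{d\log t}=\sum_i\mathrm{Re}\,\frac{-\alpha_it}{1-\alpha_it}\leq\frac{2gx}{1+x}\leq\frac{7g}{8}.
\]
Hence $F(\rho)\leq q^{7g/64}F(1/q)$. Since $n+1\geq15g/16$, the quantity \eqref{eqn:ratio} is at most $q^{-g/128}e^{10\sqrt g}\ll2^{-g/200}$.
\end{proof}

By Serre duality, a random bundle of index $v\leq g/16$ satisfies
\begin{equation}\label{eqn:h1}
\Prob\big(h^1(L)>0\big)\ll q^{-v}.
\end{equation}

\begin{lemma}\label{lem:zeros}
Let $Z\subset T\subset X(k)$, with $|T|\leq g/1000$, and let $L$ be a random bundle of index $v\geq-g/20$. The expected number of nonzero sections of $L$ whose set of zeros in $T$ is exactly $Z$ is
\[
\ll q^v\cdot q^{-|Z|}(1-q^{-1})^{|T|-|Z|}.
\]
\end{lemma}

\begin{proof}
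By inclusion--exclusion, the number of such sections is
\[
\sum_{Z\subset Y\subset T}(-1)^{|Y|-|Z|}\big(q^{h^0(L(-Y))}-1\big).
\]
Apply Lemma~\ref{lem:first} to each term. The main terms add up to the stated expression. The relative error is $\ll3^{|T|}2^{-g/200}\leq1$.
\end{proof}

\section{The statement over \texorpdfstring{$k$}{k}; balanced line bundles}\label{sec:field}

To treat twists, we must also record the values of sections along a divisor. Let $D$ be an effective divisor of degree $e\geq0$, and fix a $k$-linear identification $\OO_D=k^e$. A trivialization of $L|_D$ gives a linear map
\[
\tau:H^0(L)\to k^e.
\]
We always choose the trivialization uniformly at random. Put $L^*=\omega(D)\otimes L^{-1}$. The \emph{Petri map relative to $D$} is the multiplication
\[
\mu_L:H^0(L)\otimes H^0(L^*)\to H^0(\omega(D)).
\]

\begin{proposition}\label{prop:field}
Let $a,b\geq0$. Suppose that $e\leq\Lambda$ and $(b+e+1)q^{1000(a+1)}\leq N$. Let $L$ be a random bundle of index $u=a-b$.
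\begin{itemize}
\item[(A)] Let $\phi$ be an $e\times a$ matrix over $k$. The probability that $h^0(L)=a$, and that $\tau$ has matrix $\phi$ in a uniformly random basis of $H^0(L)$, is
\[
\pi(a,b)\,q^{-ae}\big(1+O(\eps)\big).
\]
\item[(B)] The probability that $h^0(L)=a$ and that $\mu_L$ is not injective is $O(\pi(a,b)\,\eps)$.
\end{itemize}
\end{proposition}

The hypothesis forces $N>q+1$, and hence $g\geq1$. Theorem~\ref{thm:BN} is the case $D=0$. We prove the proposition in a form with two free parameters.

\begin{lemma}\label{lem:param}
Let $a,b\geq0$, and let $K>a$ and $d$ be integers with
\begin{equation}\label{eqn:param}
100K^2(b+e+1)\leq d\leq Nq^{-240K}.
\end{equation}
Put $t=K-a$. Then (A) holds with $\eps$ replaced by $q^{-tb-t^2/2}+q^{-d/2}$, and (B) holds with $\eps$ replaced by $q^{-d/(10K)}$.
\end{lemma}

\paragraph{Deduction of Proposition~\ref{prop:field} from Lemma~\ref{lem:param}}
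We have $\Lambda\geq1000(a+1)$, and so $N^{1/4}\geq\Lambda^2$. In both cases below, take $d=\lfloor Nq^{-240K}\rfloor$.
\begin{itemize}
\item Suppose that $b+e+1\leq N^{1/4}$. Take $t=\lfloor\Lambda/1000\rfloor$. Then $K\leq\Lambda/500$ and $d\geq N^{1/2}$, so \eqref{eqn:param} holds. Also $t^2/2\geq c\Lambda^2$ and $d/(10K)\geq\Lambda^2$.
\item Suppose that $b+e+1>N^{1/4}$. Take $t=1$. Then $d\geq(b+e+1)q^{760K}$, so \eqref{eqn:param} holds. Also $d/(10K)\geq b\geq\Lambda^2-\Lambda-1\geq c\Lambda^2$.\qed
\end{itemize}

\paragraph{Balanced line bundles}
From here to the end of \S\ref{sec:petri} we assume \eqref{eqn:param}. Put
\[
B=q^{220K},\qquad\delta=q^{-103K}.
\]
Choose disjoint sets $T_1,\dots,T_{2d}\subset X(k)$, each of size $B$ and each avoiding $D$. This is possible because $2dB\leq2Nq^{-20}$ and $e\leq d$. Let $T$ be their union. The Weil bound gives $N\leq3qg$, so
\[
2d\leq|T|\leq g/1000 .
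\]
In particular, the results of \S\ref{sec:first} apply to every index in $[-2d,2d]$.

For a section $s$ of a line bundle, and for a subspace $U$ of sections, put
\[
\beta_j(s)=\frac1B\sum_{P\in T_j}\frac{q\,\one_{s(P)=0}-1}{q-1},
\qquad
\beta_j(U)=\sum_{0\neq s\in U}\beta_j(s).
\]
Let $r=\dim U$. The sum of $(q\,\one_{s(P)=0}-1)/(q-1)$ over all $s\in U$ is $q^r$ if $U$ vanishes at $P$. Otherwise it is $0$, since exactly $q^{r-1}$ elements of $U$ then vanish at $P$. Therefore
\begin{equation}\label{eqn:vanish}
\frac{\#\{P\in T_j:\ U\text{ vanishes at }P\}}{B}=q^{-r}\big(1+\beta_j(U)\big).
\end{equation}

\begin{definition}
A line bundle is \emph{balanced} if $\sum_{j=1}^{2d}|\beta_j(s)|\leq\delta d$ for each of its nonzero sections $s$.
\end{definition}

For an $r$-dimensional space $U$ of sections of a balanced bundle,
\begin{equation}\label{eqn:betaU}
\sum_{j=1}^{2d}|\beta_j(U)|\leq q^r\delta d .
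\end{equation}

\begin{lemma}\label{lem:balanced}
A random bundle of index $v\in[-2d,2d]$ fails to be balanced with probability $O(q^{-d})$.
\end{lemma}

\begin{proof}
The numbers $\beta_j(s)$ depend only on the set of zeros of $s$ in $T$. First replace that set by a random subset of $T$ that contains each point independently with probability $1/q$. For each choice of signs, $\sum_j\pm\beta_j$ is then a sum of $2dB$ independent centred variables, each ranging over an interval of length at most $2/B$. By Hoeffding's inequality,
\[
\Prob\Big(\sum_j|\beta_j|>\delta d\Big)\leq4^d\exp(-\delta^2Bd/4)\leq q^{-3d}.
\]
By Lemma~\ref{lem:zeros}, the expected number of nonzero sections that violate the definition is $\ll q^vq^{-3d}\leq q^{-d}$.
\end{proof}

\section{Higher moments; the proof of (A)}\label{sec:moments}

For a linear map $\phi:k^r\to k^e$, let $\Inj_\phi(L)$ be the number of injective linear maps $\iota:k^r\to H^0(L)$ with $\tau\iota=\phi$. We compute its mean after discarding a rare event.

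\begin{lemma}\label{lem:moments}
Let $|v|\leq d$. A random bundle $L$ of index $v$, with its trivialization along $D$, can be realized on a probability space carrying an event $\GG$ such that $\Prob(\GG^c)\ll q^{e-d}$ and
\[
\Ex\big[\one_\GG\Inj_\phi(L)\big]=q^{r(v-e)}\big(1+O(q^{-d/2})\big)
\]
for all $r\leq K$ and all $\phi:k^r\to k^e$.
\end{lemma}

\begin{proof}
Let $M$ be a random bundle of index $d$, with a random trivialization along $D$. For $1\leq j\leq d-v$, let $P_j$ be uniform in $T_j$, all choices being independent. For $I\subset I_0=\{1,\dots,d-v\}$, put
\[
M_I=M\Big(-\sum_{j\in I}P_j\Big).
\]
This is a random bundle of index $d-|I|$, and it inherits a uniform trivialization along $D$. We take $L=M_{I_0}$.

Let $\GG$ be the event that $M$ is balanced and $h^1(M(-D))=0$. By \eqref{eqn:h1} and Lemma~\ref{lem:balanced}, $\Prob(\GG^c)\ll q^{e-d}$.

Let $\mathcal I$ be the set counted by $\Inj_\phi(M)$. On $\GG$ we have $|\mathcal I|\leq q^{r(d-e)}$. For $\iota\in\mathcal I$, write $\beta_j(\iota)$ for $\beta_j(\mathrm{im}\,\iota)$. Define
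\begin{align*}
F_I&=q^{-r(d-e)}\,\Ex\Big[\one_\GG\sum_{\iota\in\mathcal I}\prod_{j\in I}\big(1+\beta_j(\iota)\big)\Big],\\
G_I&=q^{-r(d-e)}\,\Ex\Big[\one_\GG\sum_{\iota\in\mathcal I}\prod_{j\in I}\beta_j(\iota)\Big].
\end{align*}
Averaging over the $P_j$ and using \eqref{eqn:vanish} gives
\begin{equation}\label{eqn:FI}
F_I=q^{-r(d-e-|I|)}\,\Ex\big[\one_\GG\Inj_\phi(M_I)\big].
\end{equation}
So we must show that $F_{I_0}=\sum_{I\subset I_0}G_I$ equals $1+O(q^{-d/2})$. We split this sum at $|I|=w$, where $w=d/(100K)$.

\paragraph{Terms with $|I|\leq w$.}
Put $y=d-e-|I|$, the index of $M_I(-D)$.

Suppose that $h^1(M_I(-D))=0$. Then $\tau:H^0(M_I)\to k^e$ is onto, with a kernel of dimension $y$. There are exactly $q^{ry}$ linear maps $\iota:k^r\to H^0(M_I)$ with $\tau\iota=\phi$. A given nonzero vector of $k^r$ is killed by at most a proportion $q^{-y}$ of them. So all but a proportion $q^{r-y}$ are injective.

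The case $h^1(M_I(-D))>0$ has probability $O(q^{-y})$, by \eqref{eqn:h1}. In that case we use the bound $\one_\GG\Inj_\phi(M_I)\leq q^{r(d-e)}=q^{ry+r|I|}$. Now \eqref{eqn:FI} gives
\[
F_I=1+O\big(q^{(r+1)(|I|+1)+e-d}\big)=1+O(q^{-0.95d}),
\]
because $(r+1)(w+1)\leq d/25$ and $e\leq d/100$.

We have $G_I=\sum_{I'\subset I}(-1)^{|I|-|I'|}F_{I'}$. Hence $G_\emptyset=1+O(q^{-0.95d})$, and $G_I\ll2^{|I|}q^{-0.95d}$ for $I\neq\emptyset$. Moreover
\[
\sum_{|I|\leq w}2^{|I|}\leq64^w\,(1+2/64)^{2d}\leq2^{d/5}.
\]
So these terms add up to $1+O(q^{-d/2})$.

\paragraph{Terms with $|I|>w$.}
Put $\lambda=q^{100K}$, so that $\lambda^w=q^d$. On $\GG$, the bound \eqref{eqn:betaU} shows that every $\iota\in\mathcal I$ satisfies
\[
\sum_{|I|>w}\ \prod_{j\in I}|\beta_j(\iota)|
\leq\lambda^{-w}\prod_{j}\big(1+\lambda|\beta_j(\iota)|\big)
\leq q^{-d}\exp(\lambda q^K\delta d)\leq q^{-d}e^{d/4}\leq q^{-d/2}.
\]
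Since $|\mathcal I|\leq q^{r(d-e)}$ on $\GG$, these terms add up to $O(q^{-d/2})$.
\end{proof}

The lemma also applies with $D=0$. A space of dimension at least $r$ receives $\gg q^{r^2}$ injections from $k^r$. So, for $|v|\leq d$ and $r\leq K$, a random bundle of index $v$ satisfies
\begin{equation}\label{eqn:tail}
\Prob\big(h^0(L)\geq r\big)\ll q^{r(v-r)}+q^{-d}.
\end{equation}

\paragraph{Deduction of Lemma~\ref{lem:param}(A) from Lemma~\ref{lem:moments}}
For an integer $z\geq0$, put
\[
\gamma_j(z)=q^{j(j-1)/2}\binom zj_q .
\]
The $q$-binomial theorem gives $\sum_j(-1)^j\gamma_j(z)=\one_{z=0}$. The ratio $\gamma_{j+1}/\gamma_j=(q^z-q^j)/(q^{j+1}-1)$ decreases for $j\leq z$, so the sequence $\gamma_j(z)$ is unimodal. It follows that, for $t\geq1$,
\begin{equation}\label{eqn:bonf}
\Big|\one_{z=0}-\sum_{j<t}(-1)^j\gamma_j(z)\Big|\leq\gamma_t(z).
\end{equation}
Indeed, this is clear for $z=0$. For $z\geq1$, either the terms increase up to $\gamma_t$, and we bound the alternating sum over $j<t$; or they decrease from $\gamma_t$ on, and we bound the alternating sum over $j\geq t$.

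Take $v=u$ in Lemma~\ref{lem:moments}. Let $\phi:k^a\to k^e$, and put $z=h^0(L)-a$. We may ignore the case $z<0$, where $\Inj_\phi(L)=0$. An injection $k^a\to H^0(L)$ has $q^{aj}\,\#GL_j(k)\binom zj_q$ injective extensions to $k^{a+j}$. Since $\#GL_j(k)=q^{j^2}\eta_j$, we get
\[
\Inj_\phi(L)\,\gamma_j(z)=\frac{q^{-aj-j(j+1)/2}}{\eta_j}\sum_{\phi'}\Inj_{\phi'}(L),
\]
where $\phi'$ runs over the $q^{je}$ linear extensions of $\phi$ to $k^{a+j}$. For $j\leq t=K-a$, Lemma~\ref{lem:moments} therefore gives
\[
\Ex\big[\one_\GG\Inj_\phi(L)\,\gamma_j(z)\big]
=q^{a(u-e)}\,\frac{q^{-jb-j(j+1)/2}}{\eta_j}\big(1+O(q^{-d/2})\big).
\]
Euler's identity states that $\sum_{j\geq0}(-1)^jq^{-jb-j(j+1)/2}/\eta_j=\eta_\infty/\eta_b$. Combining it with \eqref{eqn:bonf}, we obtain
\[
\Ex\big[\one_\GG\one_{h^0(L)=a}\Inj_\phi(L)\big]
=q^{a(u-e)}\Big(\frac{\eta_\infty}{\eta_b}+O\big(q^{-tb-t^2/2}+q^{-d/2}\big)\Big).
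\]
Divide by $\#GL_a(k)$. The left side becomes the probability in (A), up to an error of at most $\Prob(\GG^c)$. The main term becomes $\pi(a,b)q^{-ae}$. Finally, $\Prob(\GG^c)\ll q^{e-d}\leq q^{-a(b+e)-d/2}$ by \eqref{eqn:param}, and $\pi(a,b)\asymp q^{-ab}$. This proves (A).\qed

\section{The Petri map; the proof of (B)}\label{sec:petri}

Put $\ell=\lceil d/(4K)\rceil$. By \eqref{eqn:param},
\begin{equation}\label{eqn:ell}
25K(b+e+1)\leq\ell\leq d/(3K).
\end{equation}
Let $S$ be a uniformly random $\ell$-element subset of $T$.

\begin{lemma}\label{lem:subset}
If $U$ is a space of sections of a balanced bundle, of dimension $r\leq K$, then
\[
q^{-r\ell-\ell/10}\leq\Prob(U\text{ vanishes on }S)\leq q^{-r\ell+\ell/10}.
\]
\end{lemma}

\begin{proof}
Let $Z$ be the set of common zeros of $U$ in $T$. The probability is $\prod_{i<\ell}(|Z|-i)/(|T|-i)$. By \eqref{eqn:vanish} and \eqref{eqn:betaU}, we have $\big|q^r|Z|/|T|-1\big|\leq q^r\delta$. Also $\ell/|T|\leq1/B$. So each factor is $q^{-r}(1+\theta)$, with $|\theta|\leq q^K\delta+q^K/B<1/100$.
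\end{proof}

A \emph{relation of rank $r$} for $L$ is an element $\sum_{i=1}^rs_i\otimes t_i$ of $\ker\mu_L$ in which the $s_i$ are linearly independent and the $t_i$ are linearly independent.

Let $L$ be a random bundle of index $u=a-b$, independent of $S$. For $1\leq r\leq a$, let $p_r$ be the probability that $h^0(L)=a$, that $L^*$ is balanced, and that $L$ has a relation of rank $r$. Put $M=L(S)$, so that $M^*=L^*(-S)$. Then $M$ is a random bundle of index $u+\ell$, and \emph{it too is independent of $S$}.

Let $\mathcal E$ be the event that
\begin{itemize}
\item $h^0(M)\leq a+\ell$ and $h^0(M^*)\leq b+e$, and
\item $M$ has a relation $\sum s_i\otimes t_i$ of rank $r$ in which every $s_i$ vanishes on $S$.
\end{itemize}
We estimate $\Prob(\mathcal E)$ in two ways.

\paragraph{Conditioning on $L$.}
Suppose that $L$ lies in the event defining $p_r$, and choose a relation of rank $r$. The first condition of $\mathcal E$ holds, because $h^0(M^*)\leq h^0(L^*)=h^1(L(-D))\leq b+e$.

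If all the $t_i$ vanish on $S$, they are sections of $M^*$. The $s_i$ are sections of $M$ that vanish on $S$, and we still have $\sum s_it_i=0$. So $\mathcal E$ holds in this case. By Lemma~\ref{lem:subset},
\begin{equation}\label{eqn:lower}
\Prob(\mathcal E)\geq p_r\,q^{-r\ell-\ell/10}.
\end{equation}

\paragraph{Conditioning on $M$.}
The event $\mathcal E$ requires $h^0(M^*)\geq r$. The index of $M^*$ is $b+e-a-\ell\in[-d,0]$, and $r(a+\ell)\leq d$. So \eqref{eqn:tail} gives
\[
\Prob\big(h^0(M^*)\geq r\big)\ll q^{r(b+e-a-\ell)}.
\]
Suppose that $M$ satisfies the first condition of $\mathcal E$. The equation $\sum s_it_i=0$ determines $s_1$ from the other sections, since $t_1\neq0$ and $X$ is integral. Hence $M$ has at most
\[
q^{r(b+e)}\,q^{(r-1)(a+\ell)}
\]
relations of rank $r$. If $M$ is balanced, then for each of these relations the $s_i$ all vanish on $S$ with probability at most $q^{-r\ell+\ell/10}$. Multiplying the three bounds, and using Lemma~\ref{lem:balanced} for the unbalanced $M$, we get
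\begin{equation}\label{eqn:upper}
\Prob(\mathcal E)\ll q^{-d}+q^{2r(b+e)-\ell-r\ell+\ell/10}.
\end{equation}

\paragraph{Conclusion.}
Comparing \eqref{eqn:lower} and \eqref{eqn:upper}, and using \eqref{eqn:ell} and $r<K$, we find
\[
p_r\ll q^{K\ell-d}+q^{2r(b+e)-0.8\ell}\ll q^{-0.7\ell}.
\]
A nonzero element of $\ker\mu_L$ is a relation of some rank $r\leq h^0(L)$. We sum over $r\leq a\leq\ell$, and add the probability that $L^*$ is unbalanced. This shows that the probability in (B) is $O(q^{-\ell/2})$. Since $\pi(a,b)\gg q^{-\ell/25}$ and $\ell\geq d/(4K)$, it is $O(\pi(a,b)q^{-d/(10K)})$.

This completes the proof of Lemma~\ref{lem:param}, and so of Proposition~\ref{prop:field} and Theorem~\ref{thm:BN}.\qed

\section{A random matrix over \texorpdfstring{$R$}{R}}\label{sec:lift}

Now let $X$ be a curve over $R$. Let $D\subset X$ be a relative effective divisor of degree $e$, and suppose that
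\begin{equation}\label{eqn:range}
|u|+e+1\leq c\Lambda .
\end{equation}
By Hensel's lemma there is a point $O\in X(R)$ disjoint from $D$. Put $E=nO$, with $n+u\geq g$. Fix $R$-linear identifications $\OO_E=R^n$ and $\OO_D=R^e$.

Let $\LL$ have index $u$. Then $H^1(X,\LL(E))=0$, and $H^0(X,\LL(E))$ is free of rank $n+u$ and compatible with base change. Choose a basis of this module and a trivialization of $\LL(E)|_{E+D}$. Restriction to $E+D$ becomes an $(n+e)\times(n+u)$ matrix
\[
A=\begin{bmatrix}A_E\\ A_D\end{bmatrix}.
\]
For every relative effective divisor $D'\leq D$, the long exact sequence gives
\begin{equation}\label{eqn:coker}
H^1\big(X,\LL(-D')\big)=\coker\big(R^{n+u}\xrightarrow{\ A\ }\OO_E\oplus\OO_D\longrightarrow\OO_E\oplus\OO_{D'}\big).
\end{equation}
Let $\Gamma\subset GL_{n+e}$ be the group of block matrices $\left[\begin{smallmatrix}*&0\\ *&I_e\end{smallmatrix}\right]$. Replacing $A$ by $\gamma A$, with $\gamma\in\Gamma(R)$, does not change the isomorphism classes \eqref{eqn:coker}.

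Since $X$ has a section, there is a Poincar\'e bundle on $X\times J_u$. Let $\Omega\to J_u$ be the scheme that parametrizes a basis as above, a trivialization as above, and an element $\gamma\in\Gamma$. It is an open subscheme of a vector bundle over $J_u$, so it is smooth over $R$. The formula $\Phi=\gamma A$ defines a morphism from $\Omega$ to the affine space of matrices.

The $R$-points of a smooth $R$-scheme of constant relative dimension carry a probability measure that is uniform modulo each power of $\mm$. For $J_u$ this is Haar measure. We use the following standard fact: if a morphism of smooth $R$-schemes has surjective differential at a $k$-point, then it maps the uniform measure on the residue disc of that point to the uniform measure on the residue disc of its image. Indeed, in suitable formal coordinates the morphism is a projection.

The fibres of $\Omega(k)\to J_u(k)$ all have the same size. So a random point of $\Omega(R)$ lies over a Haar random line bundle.

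\begin{theorem}\label{thm:matrix}
Assume \eqref{eqn:range}. For all large $n$, the value of $\Phi$ at a random point of $\Omega(R)$ is at total variation distance $O(\eps)$ from $\Haar_{n+e,\,n+u}$.
\end{theorem}

We write $L$ for the restriction of $\LL$ to the special fibre. The theorem follows from two lemmas.

\begin{lemma}\label{lem:reduction}
For all large $n$, the reduction of $\Phi$ modulo $\mm$ is at total variation distance $O(\eps)$ from a uniform matrix. Moreover, $\mu_L$ is injective with probability $1-O(\eps)$.
\end{lemma}

\begin{lemma}\label{lem:smooth}
At a point of $\Omega(k)$ where $\mu_L$ is injective, the differential of $\Phi$ is surjective.
\end{lemma}

\paragraph{Deduction of Theorem~\ref{thm:matrix}}
Let $\Phi'$ be obtained by reducing $\Phi$ modulo $\mm$ and then lifting uniformly at random. By Lemma~\ref{lem:smooth}, $\Phi$ and $\Phi'$ have the same law on each residue disc of $\Omega$ where $\mu_L$ is injective. By Lemma~\ref{lem:reduction}, they are therefore at distance $O(\eps)$. By the same lemma, $\Phi'$ is at distance $O(\eps)$ from a Haar matrix.\qed

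\subsection{The proof of Lemma~\ref{lem:reduction}}

We work over $k$. The law of $\Phi$ is invariant under $\Gamma(k)\times GL_{n+u}(k)$, and so is the uniform law. It is enough to compare the two laws on orbits.

The orbit of a matrix $A$ is determined by the isomorphism class of the pair
\begin{equation}\label{eqn:pair}
\big(\ker A_E,\ A_D:\ker A_E\to k^e\big).
\end{equation}
To see this, suppose that $A$ and $A'$ give isomorphic pairs. After a change of basis in $k^{n+u}$, the pairs are equal. Then $A'_E$ and $A_E$ have the same kernel, so they differ by an element of $GL_n(k)$. Also $A'_D-A_D$ vanishes on that kernel, so it factors through $A_E$. Thus $A'\in\Gamma(k)A$.

For $\Phi$, the pair \eqref{eqn:pair} is $(H^0(L),\tau)$. For a uniform matrix, the kernel has dimension $a$ with probability tending to $\pi(a,a-u)$, and the map to $k^e$ is then uniform.

By \eqref{eqn:range}, Proposition~\ref{prop:field} applies to all $a$ with $\max(u,0)\leq a\leq a_0=\Lambda/2000$. For $a>a_0$ we have $a-u\geq a/2$, and so
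\[
\sum_{a>a_0}\pi(a,a-u)\ll q^{-a_0^2/2}\leq\eps .
\]
Summing part (A) over $a\leq a_0$ and over $\phi$ shows that $\Prob(h^0(L)>a_0)\ll\eps$, and proves the first assertion. Summing part (B) then proves the second.\qed

\subsection{The proof of Lemma~\ref{lem:smooth}}

We work over $k$ again. By equivariance we may take $\gamma=1$. Varying the basis and $\gamma$ gives the tangent vectors $AY+ZA_E$, for arbitrary matrices $Y$ and $Z$ of the appropriate sizes. These are exactly the linear maps that send $\ker A_E$ into the image of $A$. The quotient of the space of matrices by these vectors is thus
\[
\Hom(\ker A_E,\coker A)=\Hom\big(H^0(L),H^1(L(-D))\big).
\]
By Serre duality, the dual of this quotient is $H^0(L)\otimes H^0(L^*)$. Explicitly, $t\in H^0(L^*)$ pairs with $x\in L(E)|_{E+D}$ by the sum of the residues of $xt$ along $E+D$. We must show that a tensor $\sum s_i\otimes t_i$ that annihilates the image of the differential is zero.

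Let $f$ be a rational function on $X$. Choose a neighbourhood $V$ of $O$, disjoint from $D$, on which $f$ is regular away from $O$. Deform $L$ over $k[\xi]/(\xi^2)$ by gluing the constant deformations on $X\setminus O$ and on $V$ with the transition function $1+\xi f$. Keep the trivializations along $D$ and $E$ constant in these two charts, and lift the basis in any way. This gives a tangent vector to $\Omega$. Let $\dot A$ be its image.

A section $s\in H^0(L)$ lifts to a section of the deformation of $L(E)$. The lift is $s+\xi s'$ on $X\setminus O$, and $s+\xi(s'+fs)$ on $V$. Modulo the image of $A$, the vector $\dot A(s)$ is therefore given by $s'+fs$ along $E$ and by $s'$ along $D$. Its pairing with $t\in H^0(L^*)$ is
\[
\Res_O\big((s'+fs)t\big)+\sum_{P\in D}\Res_P(s't)=\Res_O(fst).
\]
The equality is the residue theorem for $s't$, whose poles lie in $O\cup D$.

Hence $\Res_O(f\sum s_it_i)=0$ for every rational function $f$. This forces $\sum s_it_i=0$. Since $\mu_L$ is injective, the tensor is zero.\qed

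\section{The Markov chain; the proof of Theorem~\ref{thm:main}}\label{sec:chain}

Put
\[
D=\sum_{j=1}^mQ_j+\sum_{i=1}^mP_i,\qquad D_{i,j}=Q_{j+1}+\dots+Q_m+P_1+\dots+P_i .
\]
The bundle $\LL'=\LL(Q_1+\dots+Q_m)$ is Haar random of index $u+m$, and $\LL_{i,j}=\LL'(-D_{i,j})$. The hypothesis of Theorem~\ref{thm:main} gives \eqref{eqn:range} for $\LL'$ and $D$.

The divisors $\sum Q_j$ and $\sum P_i$ are disjoint, so $\OO_D$ is the product of their structure sheaves. Each factor has a chain of free quotients, one of each rank, given by the partial sums above. We can thus choose coordinates $y_1,\dots,y_m,x_1,\dots,x_m$ on $\OO_D$ such that the map to $\OO_{D_{i,j}}$ is the projection onto $y_{j+1},\dots,y_m,x_1,\dots,x_i$.

Let $A$ be a matrix of size $(n+2m)\times(n+u+m)$, whose last $2m$ rows are labelled by these coordinates. Let $\Psi(A)_{i,j}$ be the cokernel of the matrix obtained by deleting the rows $y_1,\dots,y_j$ and $x_{i+1},\dots,x_m$. By \eqref{eqn:coker},
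\[
\big(H^1(X,\LL_{i,j})\big)_{i,j}=\Psi(\Phi).
\]
By Theorem~\ref{thm:matrix}, this array is at distance $O(\eps)$ from $\Psi(A)$, where $A$ is Haar random.

It remains to identify $\Psi(A)$. For this we use the device from Lvov's proof of reversibility \cite{L2}: deleting a row has the same effect on the cokernel as appending a unit column.

Let $Y$ be the $(n+2m)\times m$ matrix whose $j$th column is the unit vector in row $y_j$. Then $\Psi(A)_{i,j}$ is the cokernel of the top-left corner of $[\,A\mid Y\,]$ of size
\[
(n+m+i)\times(n+m+u+j).
\]
Multiply on the left by an independent Haar random element $\gamma'$ of the group of matrices $\left[\begin{smallmatrix}*&0\\ *&I_m\end{smallmatrix}\right]$ in $GL_{n+2m}(R)$. This preserves the cokernels of all these corners.

The matrix $\gamma'A$ is Haar random and independent of $\gamma'$. The matrix $\gamma'Y$ consists of $m$ columns of $\gamma'$. It is Haar random, conditioned on its top $n+m$ rows having rank $m$ modulo $\mm$. That condition fails with probability at most $q^{-n}$. So $\Psi(A)$ is within $q^{-n}$ of the array $(\coker\Haar_{n+m+i,\,n+m+u+j})_{i,j}$. Taking $n$ large and renaming $n+m$ as $n$ proves Theorem~\ref{thm:main}.\qed

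\paragraph{Proof of the corollaries}
Corollary~\ref{cor:CL} is the case $m=u=0$, combined with the theorem of Friedman and Washington \cite{FW}.

For Corollary~\ref{cor:chain}, take $P_i=P$ and $Q_j=Q$, and restrict to the diagonal $i=j$. Translation invariance of Haar measure allows us to shift any finite window of times into $[0,m]$. By Lvov's theorem, the diagonal of the matrix array is the chain $\Delta_u$, started from the law of $\coker\Haar_{n,n+u}$.

This law tends to $\mu_u$ in total variation, even when $R$ is infinite. Indeed, condition on the kernel modulo $\mm$ having dimension $a$. Taking a Schur complement shows that the cokernel is that of a uniform $(a-u)\times a$ matrix with entries in $\mm$, whatever the value of $n$.\qed

\section{Other comments}\label{sec:comments}

\begin{remark}
In Corollary~\ref{cor:chain}, reversing time amounts to exchanging $P$ and $Q$. The limit does not depend on the choice of the two points. This gives a geometric reading of the reversibility of $\Delta_u$.
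\end{remark}

\begin{remark}
The hypothesis $N\to\infty$ cannot be replaced by $g\to\infty$. On hyperelliptic curves, the proportion of bundles of degree $g-1$ with $h^0\geq a$ tends to $q^{1-2a}$ for $a\geq1$ \cite{ST}. These curves have $N\leq2q+2$.

In general $N$ is at most $q+1$ times the gonality. We do not decide here whether growing gonality alone gives the same limit law. Our proof uses points of degree one, through \eqref{eqn:vanish}. We have not tried to optimize the numerical constants.
\end{remark}

\begin{remark}
Fix $q$, and let $L_v$ be a random bundle of index $v$. Theorem~\ref{thm:BN} and \eqref{eqn:tail} show that, for large $N$,
\[
\Prob\big(h^0(L_v)\geq1\big)\gg_qq^v
\qquad\text{and}\qquad
\Prob\big(h^0(L_v)\geq2\big)\ll q^{2v}
\]
throughout a range $-y\leq v\leq0$ with $y\gg_qN$.

No range of larger order is possible in general. Suppose that $X$ has a map of degree $n\leq y$ to $\mathbb P^1$. Tensoring with the corresponding pencil gives
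\[
\Prob\big(h^0(L_{-y+n})\geq2\big)\geq\Prob\big(h^0(L_{-y})\geq1\big).
\]
The two bounds then force $y\leq2n+O_q(1)$. If the map has a totally split fibre, then $n\leq N$, and there are such curves of arbitrarily large genus for every $n\geq2$.
\end{remark}

\end{document}
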